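# The Hamming Distance Spectrum of Overlapped Arithmetic Codes at All Large Distances, for Almost Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapped arithmetic codes implement Slepian-Wolf coding by partitioning source space into cosets. Fang linked their *Hamming Distance Spectrum* (HDS) $\psi(d;n)$ to their *Coset Cardinality Spectrum* (CCS) by an approximate formula for distances $d$ close to the code length $n$. For uniform binary sources and almost every rate $r\in(0,1)$, we determine $\psi(d;n)$ up to a factor $1+o(1)$ as $d\to\infty$, uniformly in $n>d$. The formula contains Fang's approximation as the case $d/n\to1$ and the binomial approximation as the case $d/n\to1/2$. It has a phase transition at $d/n=1-2^{-r}$, below which the HDS is asymptotic to a constant times $(2^r-1)^{-d}$. For every rational $r\le1/2$, we use a recent theorem on algebraic Bernoulli convolutions to obtain asymptotics on an explicit interval of relative distances ending at $1$.

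## I. Introduction

Let $X^n$ be a block of independent uniform bits, and suppose that the decoder observes a correlated block $Y^n$. Slepian and Wolf [1] showed that any rate above the conditional entropy suffices to recover $X^n$, although the encoder never sees $Y^n$. A practical code splits source space into cosets and sends the coset index. Its performance depends on the distances between members of a coset.

### A. Spectra of Overlapped Arithmetic Codes

Overlapped arithmetic codes [2] form cosets by letting the intervals of an arithmetic coder overlap. The CCS $f(u)$ describes the sizes of the cosets. The HDS $\psi(d;n)$, introduced in [3], is the mean number of blocks at distance $d$ from $X^n$ in its coset.

Fang [4] (see also [5]) gave four approximations of the HDS. Two are sums of $2^d\binom nd$ terms. The others are the *binomial approximation*
$$\psi(d;n)\approx\binom nd2^{-nr}\int_0^1f^2(u)\,du,\qquad d\approx n/2,\tag{1}$$
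and the main result of [4], the *fast approximation*
$$\psi(d;n)\approx\binom nd2^{\alpha-nr-1}f(1/2),\qquad d\approx n,\quad\alpha=\mathbf 1_{d=n}.\tag{2}$$

The CCS is the density of a Bernoulli convolution with ratio $2^{-r}$. Such densities were studied for typical ratios by Solomyak [6] and Shmerkin [7], [8], and recently for algebraic ratios by Cheng, Fang, Ma, and Zhang [9]. Kempton [10] related them to numbers of $\beta$-expansions. The HDS requires a count at one prescribed point, at the finest scale, with a prescribed number of nonzero digits.

### B. Motivations of This Paper

- Formula (1) treats the code as random. Formula (2) replaces a discrete law by its limiting density on an exponentially short window. Neither comes with an error statement.
- Neither formula is intended for other relative distances.
- Both tend to $0$ for fixed $d$, whereas $\psi(1;n)$ has a positive limit [4]. It was not known where binomial behavior begins, or what precedes it.

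### C. Contributions of This Paper

- For almost every (a.e.) $r$, we prove that as $d\to\infty$, uniformly in $n>d$,
$$\psi(d;n)\sim\Gamma\big(\max\{d/n,\,1-2^{-r}\}\big)\;2^{-nr}\sum_{k=d}^n\binom nk(2^r-1)^{k-d},$$
where $\Gamma$ is a positive continuous function that extends the CCS value $\Gamma(1)=f(1/2)/2$ (Theorem VI.1).
- For these rates, this proves (1) when $d/n\to1/2$ and (2) when $d/n\to1$ with $d<n$. It also locates the phase transition and describes the critical window (Corollary VI.1).
- For every rational $r\le1/2$, we treat an explicit interval of relative distances ending at $1$. At $r=1/2$ and $d=n-1$, formula (2) turns out to be equivalent to a statement on the binary digits of $\sqrt2$ (Sect. VII).

Integrating over the ratio goes back to the transversality method [6], and transversality of finite order was used by Hochman [11]. Combining a factor of full dimension with a factor having Fourier decay is Shmerkin's idea [7]. The shift function is taken from [3], [4].

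Sects. II and III give background. Sects. IV and V prove a local limit theorem for the shift function. Sect. VI derives the HDS, Sect. VII treats rational rates, and Sect. VIII concludes.

## II. Overview on Bernoulli Convolutions

Throughout,
$$\beta=2^r,\qquad\lambda=2^{-r},\qquad c=\beta-1,\qquad\delta_c=1-\lambda .$$
We write $[n]=\{1,\dots,n\}$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The distance from $x$ to $\mathbb Z$ is $\|x\|$, and the Lebesgue measure of $I$ is $|I|$. Constants $C$ may change from line to line.

### A. Known Results

**Theorem II.1 (Frostman Bound [8, Theorem 1.11 and Lemma 1.7]).** *Let $B_1,B_2,\dots$ be i.i.d. on a finite set of reals, each value having probability at most $\lambda$. Suppose that for some $\rho>0$ and infinitely many $m$, distinct strings from this set give sums $\sum_{i\le m}b_i\lambda^i$ at least $\rho^m$ apart. Then $\Pr\{\sum_iB_i\lambda^i\in I\}\le C_\epsilon|I|^{1-\epsilon}$ for all intervals $I$ and all $\epsilon\in(0,1)$.*

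The bound on the probabilities makes every $L^q$ dimension in Shmerkin's formula equal to $1$.

**Theorem II.2 (Erdős–Kahane Bound [7, Proposition 2.3]).** *For a.e. $\lambda$ there are $\sigma_0,C>0$ such that $\sum_{i\ge1}\sin^2(2\pi\lambda^i\xi)\ge\sigma_0\ln|\xi|-C$ for all $\xi\ne0$.*

This restates power Fourier decay for bias $1/3$, where the squared transform has factors $1-\frac89\sin^2(\cdot)$.

**Theorem II.3 (Koksma [12, Ch. 1, Theorem 4.3]).** *For a.e. $\beta\in(1,2)$, the sequence $c\beta^i/2$ is uniformly distributed modulo $1$.*

Koksma's criterion applies because the difference of a later and an earlier term has an increasing derivative that is at least $\beta-1$.

**Theorem II.4 (Algebraic Ratios [9, Theorem B and Lemma 2.1]).** *Let $\theta\in(1,2)$ be algebraic and not a unit. The Bernoulli convolution with ratio $1/\theta$ and bias $p$ has an $L^2$ density if $p^2+(1-p)^2<1/\theta$. Equivalently, with $a=4p(1-p)$, the product $\prod_{i\ge1}(1-a\sin^2(\theta^{-i}\xi))$ is integrable if $1-a/2<1/\theta$.*

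The preprint [9] also records related work by Cohen, Hokanson, and Jiang and Xi. We use Theorem II.4 only in Sect. VII.

### B. Two Uniform Estimates

Fix a compact interval $\Lambda\subset(1/2,1)$. It suffices to prove our a.e. statements for $\lambda\in\Lambda$. Let $\mathcal Q$ be the set of real polynomials $Q$ with coefficients in $[-4,4]$ and $|Q(0)|\ge1$. The next estimate is standard.

**Lemma II.1 (Sublevel Sets).** *There are $K,C$ such that every $Q\in\mathcal Q$ has at most $K$ zeros in $\Lambda$, and for every interval $I\subseteq\Lambda$ and $\eta>0$,*
$$\sup_I|Q|\ge|I|^K/C,\qquad\big|\{\lambda\in I:|Q(\lambda)|\le\eta\sup_I|Q|\}\big|\le C\eta^{1/K}|I|.$$

*Proof.* Fix $b\in(\max\Lambda,1)$. By Jensen's formula, $Q$ has at most $K$ zeros in $|z|\le b$. Let $P$ be the monic polynomial with these zeros. On that disc $Q/P$ has no zeros, and it is uniformly bounded by the maximum principle on $|z|=(1+b)/2$. Since $|(Q/P)(0)|\ge1$, Harnack's inequality gives $1/C\le|Q/P|\le C$ on $\Lambda$. Now apply Chebyshev's bound $\sup_I|P|\ge(|I|/4)^K$ and the Remez inequality $\sup_I|P|\le(4|I|/|S|)^K\sup_S|P|$ for $S\subseteq I$. ∎

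Let $\mathcal P_\lambda$ be the set of laws on $\{-2,\dots,2\}$ with all masses at most $\lambda$. With the $B_i$ i.i.d. of law $p$, put
$$N_m(\lambda)=\beta^m\sup_{p\in\mathcal P_\lambda,\ x\in\mathbb R}\Pr\Big\{\Big|x+\sum_{i\le m}B_i\lambda^i\Big|\le\lambda^m\Big\}.$$

**Lemma II.2 (Uniform Concentration).** *For a.e. $\lambda\in\Lambda$, $\limsup_m m^{-1}\ln N_m(\lambda)\le0$.*

*Proof.* The difference of the sums of two distinct strings has the form $\lambda^kQ(\lambda)$, with $k\le m$ and at most $9^m$ choices of $Q\in\mathcal Q$. By Lemma II.1 and the Borel–Cantelli lemma, for a.e. $\lambda$ and all large $m$, each of them satisfies $|Q(\lambda)|\ge10^{-Km}$. So Theorem II.1 applies to every $p\in\mathcal P_\lambda$. Truncation changes the series by $O(\lambda^m)$, which gives the claim for a fixed $p$.

Given $p$, let $p'\in\mathcal P_\lambda$ be the mixture of $p$ and the uniform law with weights $e^{-\epsilon}$ and $1-e^{-\epsilon}$. Then $p<e^\epsilon p'$ coordinatewise. By compactness, finitely many $p'$ dominate all of $\mathcal P_\lambda$ in this way, at a cost of $e^{\epsilon m}$ on strings of length $m$. ∎

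## III. Overview on HDS and CCS

Following [4], the block $x^n\in\{0,1\}^n$ belongs to the coset with index $\lceil\ell(x^n)\rceil$, where $\ell(x^n)=c\sum_{i=1}^nx_i\beta^{i-1}$. This makes sense whether or not $nr$ is an integer.

**Definition III.1 (HDS).** Let $X^n$ be uniform, and let $X^n\oplus1_J$ be $X^n$ with the bits in $J$ flipped. Two blocks *coexist* if they lie in the same coset. Then
$$\psi(d;n)=\sum_{J\subseteq[n],\ \#J=d}\Pr\{X^n\text{ and }X^n\oplus1_J\text{ coexist}\}.$$

With $\varepsilon_i=1-2X_i$, define the *shift* and the *midpoint*
$$\tau=c\sum_{i\in J}\varepsilon_i\beta^{i-1},\qquad M=\frac{\beta^n-1}2-\frac c2\sum_{i\in[n]\setminus J}\varepsilon_i\beta^{i-1}.\tag{3}$$
Given $J$, they are independent.

**Lemma III.1 (Coexistence).** *The two blocks coexist if $|\tau|<2\|M\|$, and only if $|\tau|\le2\|M\|$.*

*Proof.* Their $\ell$-values are $M\pm\tau/2$, and they coexist exactly when both values lie in one interval $(k-1,k]$ with $k\in\mathbb Z$. ∎

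The CCS $f$ is the density of $U=c\sum_{i\ge1}X_i\lambda^i$. We read $f(1/2)$ as $\lim_{\rho\downarrow0}\Pr\{|U-1/2|\le\rho\}/(2\rho)$.

**Definition III.2 (Differential CCS).** Let $A_1,A_2,\dots$ be i.i.d., equal to $-1,0,1$ with probabilities $\delta/2,1-\delta,\delta/2$. Let $W_\delta=c\sum_{i\ge1}A_i\lambda^i$. When the limits exist, put
$$G(\delta)=\lim_{\rho\downarrow0}\frac{\Pr\{|W_\delta|\le\rho\}}{2\rho},\qquad\Gamma(\delta)=\lim_{\rho\downarrow0}\frac{\Pr\{|W_\delta|\le\rho\mid A_1=1\}}{2\rho}.$$

## IV. Discrepancy of Shift Function

### A. Definition of Discrepancy

Let $\mathbb T=\{-1,0,1\}$ and $R=3/(1-\max\Lambda)$, so that $1<1/c<R/3$. For $v\in\mathbb T^j$ put
$$T_vx=\beta^j\Big(x+\sum_{i\le j}v_i\lambda^i\Big),\qquad x_v=x_v(\lambda)=T_v1.$$
A shift with $\max J=j+1$ has the form $\pm cx_v$. We have $T_{uv}=T_vT_u$, and for $\rho\ge1/c$,
$$|T_vx|\le\rho\ \Longrightarrow\ |x|\le\rho.\tag{4}$$

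The *weight* of $v$ is its number of nonzero letters. For $v\in\mathbb T^j$ of weight $s$, put
$$w_\delta(v)=(\delta/2)^s(1-\delta)^{j-s},\qquad w^*(v)=\max_{\delta_c\le\delta\le1}w_\delta(v).$$
Let $\mathcal A(j,s,Z)$ be the set of words of length $j$ and weight $s$ that vanish on $Z\subseteq[j]$.

**Definition IV.1 (Discrepancy).** A *test function* is a smooth $\Delta(\lambda,x)$ that vanishes for $|x|\ge R$ and satisfies $\int\Delta(\lambda,x)\,dx=0$. Given $\Delta$ and an integer $L\ge0$, put
$$D_j(\lambda,x)=\max_{s,\ \#Z\le L}\Big|\beta^j\sum_{v\in\mathcal A(j,s,Z)}w^*(v)\,\Delta(\lambda,T_vx)\Big|.$$

By (4), $D_j$ vanishes for $|x|>R$. Once a prefix $v$ is fixed, the suffixes $v'$ run through one set $\mathcal A$, on which $w^*(vv')/w^*(v')$ is a constant at most $w^*(v)$. Hence
$$D_{m+t}(\lambda,x)\le\beta^m\sum_{v\in\mathbb T^m}w^*(v)\,D_t(\lambda,T_vx).\tag{5}$$

**Definition IV.2 (Regular Pair).** Measurable sets $\mathcal E'\subseteq\mathcal E\subseteq\Lambda$ form a *regular pair* if:

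- Theorem II.2 holds with the same constants throughout $\mathcal E$;
- for every $\epsilon>0$, $N_m\le C_\epsilon e^{\epsilon m}$ throughout $\mathcal E$; and
- for some $\rho_0>0$, every interval $I$ that meets $\mathcal E'$ and has $|I|\le\rho_0$ lies in the interior of $\Lambda$ and satisfies $|I\cap\mathcal E|\ge|I|/2$.

By Egorov's theorem and the Lebesgue density theorem, countably many such sets $\mathcal E'$ cover almost all of $\Lambda$. Fix a regular pair. The positive exponents $\kappa,\sigma_1,\sigma_2,\sigma_3$ below do not depend on $\Delta$ or $L$, although the constants $C$ may.

**Lemma IV.1 (Average over the Point).** *For $\lambda\in\mathcal E$, all $x$, and all $\epsilon>0$,*
$$\beta^j\sum_{v\in\mathbb T^j:\ |T_vx|\le2R}w^*(v)\le C_\epsilon e^{\epsilon j},\tag{6}$$
*so that $D_j(\lambda,x)\le C_\epsilon e^{\epsilon j}$. Moreover, $\int D_j(\lambda,x)\,dx\le Ce^{-\sigma_1j}$.*

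*Proof.* See Appendix A. ∎

### B. Average over the Rate

Lemma IV.1 makes $D_j$ small at most points, but we need the point $x=1$. A tiny change of $\lambda$ moves $x_v$ a long way, while it hardly changes the function $D_t$ in (5) when $t\ll m$. An average over $\lambda$ can therefore replace the average over $x$.

**Definition IV.3 (Cell).** A *cell* of a word $u$ is a connected component of $\{\lambda\in\Lambda:|x_u(\lambda)|\le2R\}$ that contains a point of $\mathcal E'$ at which $|x_u|\le R$.

**Lemma IV.2 (Properties of Cells).** *There is $k_0$ such that every cell $I$ of a word $u$ of length $k\ge k_0$ satisfies:*

1. *$|I|\le Ce^{-\kappa k}$, $|I\cap\mathcal E|\ge|I|/2$, and $|x_u|=2R$ at both ends of $I$;*
2. *$|x_u'|\le C/|I|$ on $I$;*
3. *$|\{\lambda\in I:x_u(\lambda)\in S\}|\le C|S|^\kappa|I|$ for every Borel set $S$.*

*Proof.* The polynomial $\lambda^kx_u$ is in $\mathcal Q$ and has modulus at most $2R(\max\Lambda)^k$ on $I$. Lemma II.1 gives the bound on $|I|$. The rest of the first claim follows once $|I|\le\rho_0$.

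Next, $x_u'=-k\lambda^{-k-1}Q$ with $Q=1+\sum_i(1-i/k)u_i\lambda^i\in\mathcal Q$. So $x_u$ has at most $K+1$ monotone pieces, and $R\le\int_I|x_u'|\le4R(K+1)$. Since $\lambda^{-k-1}$ varies by a bounded factor on $I$, the sublevel estimate of Lemma II.1 holds for $x_u'$. In particular, $|x_u'|$ is comparable to its supremum on half of $I$. Hence $\sup_I|x_u'|$ is comparable to $1/|I|$, which proves the second claim.

The part of $I$ where $|x_u'|\le\eta/|I|$ has measure at most $C\eta^{1/K}|I|$. In the remaining part, the preimage of $S$ has measure at most $(K+1)|S||I|/\eta$. Take $\eta=|S|^{1/2}$, noting that the claim is trivial for $|S|\ge1$. ∎

**Lemma IV.3 (Average over a Cell).** *For every cell $I$ of a word $u$ of length at least $k_0$ and every $j$,*
$$\int_{I\cap\mathcal E'}D_j(\lambda,x_u(\lambda))\,d\lambda\le Ce^{-\sigma_2j}|I|,$$
*where $C$ does not depend on $u$, $I$, or $j$.*

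*Proof.* See Appendix B. ∎

**Theorem IV.1 (Decay of Discrepancy).** *Fix a countable family of test functions. For a.e. $\lambda\in\Lambda$ there is $\sigma>0$ such that $D_j(\lambda,1)=O(e^{-3\sigma j})$ for each $\Delta$ in the family and each $L$.*

*Proof.* Apply (5) with $m=k_0$, and then Lemma IV.3. The cells of a word are disjoint, so $\int_{\mathcal E'}D_j(\lambda,1)\,d\lambda\le Ce^{-\sigma_2j}$. Thus $\sum_je^{\sigma_2j/2}D_j(\lambda,1)$ is finite a.e. on $\mathcal E'$. There are only countably many choices of $\Delta$, $L$, and $\mathcal E'$. ∎

## V. Local Distribution of Shift Function

Fix a smooth even probability density $\chi$ supported in $[-1,1]$. Fix a countable family $\Phi\subset C_c^\infty(-R,R)$ that contains $\chi$, determines vague convergence on $(-R,R)$, and contains a majorant of the indicator of each compact subset. We apply Theorem IV.1 to
$$\Delta_a(\lambda,x)=\beta\chi(\beta x+a)-\chi(x)\quad(a\in\mathbb T)\qquad\text{and}\qquad\phi-\chi\textstyle\int\phi\quad(\phi\in\Phi).$$

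**Theorem V.1 (Local Limit Theorem).** *For a.e. $\lambda$ there are $\delta_0\in(0,\delta_c)$, $\sigma'>0$, and a continuous function $h$ on $[\delta_0,1]$ with the following properties.*

1. *$\Gamma(\delta)$ exists on $[\delta_0,1]$ and equals $h(\delta)/(c\lambda)$.*
2. *Fix $L$ and $\phi\in C_c(-R,R)$. Let $V$ be uniform on $\mathcal A(N,s,Z)$, where $s\ge\delta_0N$ and $\#Z\le L$. Then $\beta^N\mathbb E\phi(x_V)$ is uniformly bounded. It tends to $h(\delta)\int\phi$ if $N\to\infty$, $s/N\to\delta$, and $\min Z\to\infty$, where $\min\emptyset=\infty$.*
3. *If $s<\delta_0N$, at most $C(2/c)^se^{-\sigma'N}$ words $v\in\mathcal A(N,s,\emptyset)$ satisfy $|x_v|\le1/c$.*

*Proof.* Take $\sigma$ from Theorem IV.1, and choose $\delta_0\in(0,\delta_c)$ with $1-\delta_0\le e^\sigma\lambda$. Then $\bar w(v):=\max_{\delta_0\le\delta\le1}w_\delta(v)\le e^{\sigma j}w^*(v)$ on $\mathbb T^j$.

Let $q$ be a measure on $\mathbb T^N$, with marginal $q_j$ on the first $j$ letters. Call $q$ *admissible* if it is supported on the words vanishing on some $Z$ with $\#Z\le L$, depends there only on the weight, and satisfies $q_j\le3(j+1)^{L+1}\bar w$ for $1\le j\le N$. Put $S_j(\phi)=\beta^j\sum_vq_j(v)\phi(x_v)$. Since $x_{va}=\beta x_v+a$,
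$$S_{j+1}(\chi)-S_j(\chi)=\sum_{a\in\mathbb T}\beta^j\sum_{v\in\mathbb T^j}q_{j+1}(va)\,\Delta_a(\lambda,x_v).$$
For admissible $q$, the ratio $q_{j+1}(va)/w^*(v)$ is constant on each $\mathcal A(j,s,Z\cap[j])$ and is at most $3(j+1)^{L+1}e^{\sigma j}$. So the difference is $O(j^{L+2}e^{-2\sigma j})$. The same argument bounds $S_N(\phi-\chi\int\phi)$. Summing gives
$$\Big|S_N(\phi)-S_j(\chi)\textstyle\int\phi\Big|\le Ce^{-\sigma j}\qquad(\phi\in\Phi,\ 1\le j\le N),\tag{7}$$
where $C$ depends only on $\lambda,\phi,L$. We apply (7) to three measures.

*Claim 1.* Take $q=w_\delta$. By (7), the polynomials $\delta\mapsto S_j(\chi)$ converge uniformly to a continuous function $h$, and $\beta^N$ times the law of $x_{A_1\cdots A_N}$ converges vaguely to $h(\delta)\,dx$. Let $Y=1+\sum_{i\ge1}A_i\lambda^i$. Then $\beta^NY$ is $x_{A_1\cdots A_N}$ plus an independent variable of fixed law, bounded by $R/3$. Hence
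$$\beta^N\Pr\{|Y|\le\rho\lambda^N\}\to2\rho h(\delta),$$
uniformly in $\rho\in[\lambda,1]$ by monotonicity. Given $A_1=1$, the variable $W_\delta$ has the law of $c\lambda Y$. This proves the claim.

*Claim 2.* Take $q$ to be the law of $V$, and put $p=s/(N-\#Z)$. Consider a prefix $v\in\mathbb T^j$ of weight $s'$, with $j'$ positions outside $Z$. The weight of the prefix of $V$ is hypergeometric. Hoeffding's bound for sampling without replacement [13, Theorems 1 and 4], with the usual entropy bound for binomial coefficients, shows that it equals $s'$ with probability at most $(j'+1)\binom{j'}{s'}p^{s'}(1-p)^{j'-s'}$. Therefore
$$q_j(v)\le(j+1)(p/2)^{s'}(1-p)^{j'-s'}\le3(j+1)^{L+1}w_{p'}(v),$$
where $p'=\min\{p,\,j/(j+1)\}\ge\delta_0$. So $q$ is admissible, and (7) with $j=1$ gives boundedness. In the stated limit, $q_j\to w_\delta$ for each fixed $j$. Let $N\to\infty$ and then $j\to\infty$ in (7).

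*Claim 3.* Take $q$ to be $w_{\delta_c}$ restricted to weight $s$. It is admissible, and $\beta^Nq(v)=(c/2)^s$ on its support. Its total mass is at most $e^{-2(\delta_c-\delta_0)^2N}$, so $S_j(\chi)\le C\beta^je^{-2(\delta_c-\delta_0)^2N}$. Apply (7) with $\phi\ge\mathbf 1_{[-1/c,1/c]}$ and $j=\lceil\epsilon N\rceil$, for a small fixed $\epsilon>0$. ∎

**Theorem V.2 (Positivity).** *For a.e. $\lambda$, we have $\Gamma(\delta)>0$ for all $\delta\in[\delta_c,1]$.*

*Proof.* See Appendix C. ∎

**Corollary V.1 (Relation to CCS).** *For a.e. $\lambda$, $G$ exists on $(\delta_c,1]$, and*
$$G(\delta)=\frac{\delta\,\Gamma(\delta)}{1-\beta(1-\delta)},\qquad G(1)=\Gamma(1)=\frac{f(1/2)}2,\qquad G(1/2)=\int_0^1f^2(u)\,du.\tag{8}$$

*Proof.* Conditioning on the first nonzero digit gives
$$\Pr\{|W_\delta|\le\rho\}=\sum_{k\ge0}\delta(1-\delta)^k\Pr\{|W_\delta|\le\beta^k\rho\mid A_1=1\}.$$
The last probability is at most $C\beta^k\rho$, and $\beta(1-\delta)<1$. Dominated convergence gives the first identity. The second holds because $W_1$ has the law of $1-2U$.

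Finally, $W_{1/2}$ is the difference of two independent copies of $U$. If $\mu$ is the law of $U$, then
$$\int|\hat\mu(\xi)|^2\Big(\frac{\sin\pi\rho\xi}{\pi\rho\xi}\Big)^2d\xi=\rho^{-1}\,\mathbb E\big(1-|W_{1/2}|/\rho\big)^+\to G(1/2)\qquad(\rho\downarrow0).$$
Fatou's lemma gives $\hat\mu\in L^2$. Dominated convergence and Plancherel's theorem finish the proof. ∎

## VI. Bridging HDS with CCS at All Large Distances

### A. Probability of Coexistence

Let $\pi_m$ be the probability of coexistence when $J$ is uniform among the $d$-subsets of $[n]$ with largest element $m$. Then
$$\psi(d;n)=\sum_{m=d}^n\binom{m-1}{d-1}\pi_m.\tag{9}$$
Put $N=m-1$ and $s=d-1$. Exchanging the two blocks if necessary, we may assume $\varepsilon_m=1$. Then $\tau=cx_V$, where $V_i=\varepsilon_{m-i}\mathbf 1_{m-i\in J}$, and $V$ is uniform on $\mathcal A(N,s,\emptyset)$.

**Lemma VI.1 (Asymptotic Probability of Coexistence).** *For a.e. $\lambda$, $\beta^m\pi_m$ is bounded in the range $s\ge\delta_0N$. In this range, $\beta^m\pi_m-\Gamma(s/N)\to0$ as $d\to\infty$, uniformly in $n\ge m>d$.*

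*Proof.* Boundedness follows from Lemma III.1 and Theorem V.1. For the limit, it suffices to consider sequences along which $s/N\to\delta$ and $m-d$ is constant or tends to infinity.

Fix an integer $k\ne0$ and a nonnegative $\phi\in C_c(-R,R)$. By (3),
$$\mathbb E[e(kM)\mid V]=\omega\prod_{i:V_i=0}\gamma_i,\qquad\gamma_i=\cos(\pi kc\beta^{N-i}),$$
where $|\omega|\le1$ and $\omega$ does not depend on $V$. By Theorem II.3, the averages of $\gamma_i$ and $|\gamma_i|$ over $[N]$ tend to $0$ and $2/\pi$.

Fix $L\le m-d$, and let $Z$ be a uniform $L$-subset of the zeros of $V$. Then $Z$ is a uniform $L$-subset of $[N]$, and given $Z$, the word $V$ is uniform on $\mathcal A(N,s,Z)$. By Theorem V.1, $\beta^N\mathbb E[\phi(x_V)\mid Z]$ is bounded and tends in probability to $a=h(\delta)\int\phi$.

- If $m-d$ is constant, take $L=m-d\ge1$. Then $\beta^N\mathbb E[\phi(x_V)e(kM)]=\omega a\,\mathbb E\prod_{i\in Z}\gamma_i+o(1)$, which tends to $0$.
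- If $m-d\to\infty$, the same quantity has modulus at most $a\,\mathbb E\prod_{i\in Z}|\gamma_i|+o(1)=a(2/\pi)^L+o(1)$. Since $L$ is arbitrary, it again tends to $0$.

For $k=0$ the limit is $a$. Hence $\beta^N$ times the law of $(x_V,M\bmod1)$ converges vaguely to $h(\delta)\,dx\,dy$ on $(-R,R)\times\mathbb R/\mathbb Z$. The region $\{c|x|\le2\|y\|\}$ is compact, with area $1/c$ and null boundary. By Lemma III.1, $\beta^m\pi_m\to\beta h(\delta)/c=\Gamma(\delta)$. ∎

### B. Main Theorem

**Theorem VI.1 (HDS at All Large Distances).** *For a.e. $r\in(0,1)$, the function $\Gamma$ is continuous and positive on $[1-2^{-r},1]$. As $d\to\infty$, uniformly in $n>d$,*
$$\psi(d;n)=(1+o(1))\;\Gamma\big(\max\{d/n,\,1-2^{-r}\}\big)\;2^{-nr}\sum_{k=d}^n\binom nk(2^r-1)^{k-d}.\tag{10}$$
*In the remaining case $d=n$,*
$$\psi(n;n)=2^{-nr}\Big(2\Big\|\frac{2^{nr}-1}2\Big\|f(1/2)+o(1)\Big).\tag{11}$$

*Proof.* The properties of $\Gamma$ were proved in Sect. V. Put $b_m=\binom{m-1}{d-1}\lambda^m$. In independent trials with success probability $\delta_c$, the $d$-th success occurs at time $m$ with probability $c^db_m$. Therefore
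$$B:=\sum_{m=d}^nb_m=c^{-d}\Pr\{\mathrm{Bin}(n,\delta_c)\ge d\}=\lambda^n\sum_{k=d}^n\binom nkc^{k-d}.\tag{12}$$
By (9), $\psi(d;n)/B$ is the average of $\beta^m\pi_m$ with weights $b_m/B$.

First consider the terms with $d-1<\delta_0(m-1)$. By Lemma III.1 and the third claim of Theorem V.1, they contribute at most $Cc^{-d}\sum_{m\ge d}e^{-\sigma'm}=o(c^{-d})$ to (9). If any such term occurs, then $d/n\le\delta_0+o(1)$, so $B\sim c^{-d}$. These terms are therefore $o(B)$.

On the other terms, $\beta^m\pi_m$ is bounded. Let $m^*=\min\{n,d/\delta_c\}$, and fix $\epsilon>0$. For large $d$, the ratio
$$\frac{b_{m+1}}{b_m}=\frac{\lambda}{1-(d-1)/m}$$
exceeds a constant larger than $1$ when $m\le(1-\epsilon)m^*$. It is below a constant smaller than $1$ when $(1+\epsilon)m^*\le m<n$. So the terms with $|m-m^*|>2\epsilon m^*$ have total weight $o(1)$. The term $m=d$ has weight at most $b_d/b_{d+1}=1/(\lambda d)$, because $n>d$. Lemma VI.1 applies to all remaining terms. Since $d/m^*=\max\{d/n,\delta_c\}$, continuity and positivity of $\Gamma$ give (10).

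If $d=n$, then $M=(\beta^n-1)/2$ is deterministic. Apply Theorem V.1 with $s=N=n-1$. By monotonicity, $\beta^n\Pr\{|\tau|\le t\}\to2t\Gamma(1)$ uniformly in $t\in[0,1]$, and likewise with strict inequality. Lemma III.1 and (8) give (11). ∎

**Corollary VI.1 (Phase Transition).** *For a.e. $r$, the following hold as $d\to\infty$ with $n>d$.*

| Regime | $\psi(d;n)$ is asymptotic to |
|---|---|
| $\limsup d/n<\delta_c$ | $\Gamma(\delta_c)\,(2^r-1)^{-d}$ |
| $(d-n\delta_c)/\sqrt{n\delta_c(1-\delta_c)}\to z\in\mathbb R$ | $\Gamma(\delta_c)\,(2^r-1)^{-d}\,(2\pi)^{-1/2}\int_z^\infty e^{-t^2/2}dt$ |
| $d/n\to\delta\in(\delta_c,1]$ | $G(\delta)\binom nd2^{-nr}$ |

*Proof.* The first two rows follow from (12), by the law of large numbers and the central limit theorem. In the third, all ratios of consecutive terms in the sum in (10) are at most $c(n-d)/d$, and each fixed one tends to $c(1-\delta)/\delta<1$. So the sum is asymptotic to $\binom nd\,\delta/(1-\beta(1-\delta))$. Now use (8). ∎

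**Remark (Comparison with Earlier Formulas).** By (8), the constants in (1) and in (2) with $d<n$ are the values of one function $G$ at $1/2$ and $1$. This function tends to infinity as $\delta\downarrow\delta_c$, so no single constant can serve throughout the binomial regime.

## VII. Rational Rates

The exceptional null set above may contain the rational rates, which are the ones that allow $nr\in\mathbb Z$. For rational $r\le1/2$, put
$$\delta_*=2(1-4^{-r})\ \text{ if }r<1/2,\qquad\delta_*=24/25\ \text{ if }r=1/2.$$

**Theorem VII.1 (HDS at Rational Rates).** *Let $r\in(0,1/2]$ be rational, and let $n\to\infty$ with $d/n\to\delta\in(\delta_*,1]$.*

- *If $\delta<1$, then $G(\delta)$ exists and is positive, and $\psi(d;n)\sim G(\delta)\binom nd2^{-nr}$.*
- *If $\delta=1$, then $\psi(d;n)=\binom nd2^{-nr}\big(2f(1/2)\,\mathbb E\|M\|+o(1)\big)$, where $J$ in (3) is a uniform $d$-subset of $[n]$.*

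*Proof. An integrable majorant.* Choose $\delta_1\in(\delta_*,\delta)$, and put $s_i=\sin^2(2\pi c\lambda^i\xi)$. By concavity of the square root,
$$\Omega(\xi):=\prod_{i\ge1}\big(1-\delta_1+\delta_1|\cos(2\pi c\lambda^i\xi)|\big)\le\prod_{i\ge1}(1-\delta_1s_i)^{1/2}.$$
If $r<1/2$, then $1-\delta_1/2<\lambda^2$. Separate odd and even $i$. The Cauchy–Schwarz inequality and Theorem II.4 with $\theta=\beta^2$ show that $\Omega$ is integrable.

If $r=1/2$, use the identity
$$\Big(1-\frac{3s}5\Big)^2\Big(1+\frac{s(3-4s)}5\Big)-\Big(1-\frac{24s}{25}\Big)=\frac s{125}\big[(3s-2)^2(11-4s)+1+3s\big],$$
whose right side is nonnegative on $[0,1]$. Here $s_i(3-4s_i)=s_{i-2}-s_i$, so
$$(1-\delta_1s_i)^{1/2}\le(1-\tfrac35s_i)\,e^{(s_{i-2}-s_i)/10}.$$
The exponents telescope, giving $\Omega\le e^{1/5}\prod_i(1-\frac35s_i)$. This is integrable by Theorem II.4, because $7/10<1/\sqrt2$.

*The shift.* Let $J$ be a uniform $d$-subset, and put $J'=n+1-J$. Let $S\subseteq\mathbb N$ contain each index independently with probability $\delta$. Couple these sets so that almost surely each finite initial segment of $J'$ eventually agrees with that of $S$. Put $\Pi_S(\xi)=\prod_{i\in S}\cos(2\pi c\lambda^i\xi)$ and $g=\int\Pi_S$. Since $\mathbb E|\Pi_S|\le\Omega$, the variable $g$ is integrable, $W_\delta$ has a continuous density, and $\mathbb Eg=G(\delta)$.

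Let $\phi$ be continuous and integrable with $\hat\phi$ compactly supported. Then
$$\beta^n\mathbb E[\phi(\tau)\mid J]=\int\hat\phi(\lambda^n\xi)\,\Pi_{J'}(\xi)\,d\xi.$$
Negative association of sampling without replacement [14] gives $\mathbb E\prod_{i\in J'}y_i\le\prod_{i\le n}(1-\frac dn+\frac dny_i)$ for $y_i\in[0,1]$. Where $\hat\phi(\lambda^n\xi)\ne0$, the factors of $\Omega$ with $i>n$ have a product bounded below, since $\delta_1<1$. So $\mathbb E|\Pi_{J'}|\le C_\phi\Omega$ there for large $n$. By dominated convergence, $\beta^n\mathbb E[\phi(\tau)\mid J]\to g\int\phi$ in mean.

Sandwich the indicator of an interval between such functions, for example the Beurling–Selberg functions. With monotonicity in $t$, this shows that $\sup_{0\le t\le1}\big|\beta^n\Pr\{|\tau|\le t\mid J\}-2tg\big|\to0$ in mean, and likewise with strict inequality. By Lemma III.1 and conditional independence,
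$$\beta^n\psi(d;n)\Big/\binom nd=4\,\mathbb E\big[g\cdot\mathbb E(\|M\|\mid J)\big]+o(1).\tag{13}$$
If $\delta=1$, then $g=f(1/2)/2$ is constant, and the second claim follows.

*The midpoint.* Let $\delta<1$, and fix an integer $k\ne0$. Some power $b$ of $\beta$ is an integer larger than $1$, and $\|b^ly\|\to0$ forces $y$ to be rational. Since $kc$ and $kc\beta$ are not both rational, $\|kc\beta^i\|\not\to0$. For each $L$,
$$\limsup_n\mathbb E\big|\mathbb E[e(kM)\mid J]\big|\le\prod_{i=0}^{L-1}\big(\delta+(1-\delta)|\cos(\pi kc\beta^i)|\big),$$
and the product tends to $0$ as $L\to\infty$. The function $\|\cdot\|$ has an absolutely convergent Fourier series with mean $1/4$. Hence $\mathbb E(\|M\|\mid J)\to1/4$ in probability, and (13) tends to $G(\delta)$.

*Positivity.* Suppose $\delta<1$ and $G(\delta)=0$. By self-similarity, the continuous density of $W_\delta$ vanishes at $cP(\beta)$ for every polynomial $P$ with coefficients in $\mathbb T$. Feng [15] proved that these values are dense when $\beta\in(1,2)$ is not a Pisot number. That is the case here, since all conjugates of $\beta$ have modulus $\beta$. So the density would vanish identically, which is impossible. ∎

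**Corollary VII.1 (An Arithmetic Obstruction).** *Let $r=1/2$, and let $n\to\infty$ through even integers. Then (2) is an asymptotic equality at $d=n-1$ if and only if $N^{-1}\sum_{k=0}^{N-1}\|2^k\sqrt2\|\to1/4$.*

*Proof.* Here $\|M\|=1/2-\|c\beta^i/2\|$, with $i$ uniform on $\{0,\dots,n-1\}$. For $i=2k+2$ and $i=2k+3$, we have $\|c\beta^i/2\|=\|2^k\sqrt2\|$. Apply Theorem VII.1, noting that $f(1/2)=1/(2-\sqrt2)>0$ [4]. ∎

This condition would follow from the normality of $\sqrt2$ in base $2$, which is open.

## VIII. Conclusion

For almost every rate, formulas (10) and (11) describe the HDS at all large distances. Above relative distance $1-2^{-r}$, and for $d<n$, the HDS is that of random binning multiplied by the differential CCS. Below that threshold, its leading term does not depend on the code length.

The exceptional null set is not explicit, and we give no rate of convergence. For rational rates, the cases $r>1/2$ and $\delta\le\delta_*$ are not settled here.

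## Appendix A: Proof of Lemma IV.1

For each of the $j+1$ weights, $w^*=w_\delta$ for one $\delta\in[\delta_c,1]$, and the corresponding digit law belongs to $\mathcal P_\lambda$. So the left side of (6) is at most $C(j+1)N_j(\lambda)$, which proves (6).

Fix $s$ and $Z$. Let $F(x)$ be the expression inside the modulus in Definition IV.1, and let $\delta$ be the maximizer for weight $s$. Detecting the weight by an integral gives
$$\hat F(\xi)=\hat\Delta(\lambda,\lambda^j\xi)\,(1-\delta)^{\#Z}\int_0^1e(-s\theta)\prod_{i\in[j]\setminus Z}\big(1-\delta+\delta e(\theta)\cos(2\pi\lambda^i\xi)\big)\,d\theta.$$
Put $y_i=|1-\delta+\delta e(\theta)\cos(2\pi\lambda^i\xi)|^2$. By Plancherel's theorem,
$$\int|F|^2\le\sup_\theta\int|\hat\Delta(\lambda,\lambda^j\xi)|^2\prod_{i\in[j]\setminus Z}y_i\;d\xi.\tag{14}$$

The convex function $(1-\delta)^2+\delta^2/2$ is less than $\lambda$ at both ends of $[\delta_c,1]$. So for a small $\eta>0$, and all $\lambda\in\Lambda$ and $\delta\in[\delta_c,1]$,
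$$\eta+(1-\eta)\big((1-\delta)^2+\delta^2/2\big)\le\lambda.\tag{15}$$
We also require $\gamma:=\eta(1-\max\Lambda)\sigma_0\le2$. Use $y_i\le y_i^\eta\,(\eta+(1-\eta)y_i)$, and treat the two factors separately.

For the first factor, convexity gives $y_i\le1-\delta\sin^2(2\pi\lambda^i\xi)$. Also $\sum_{i>j}\sin^2(2\pi\lambda^i\xi)\le C\ln(2+\lambda^j|\xi|)$. By Theorem II.2,
$$\prod_{i\in[j]\setminus Z}y_i^\eta\le C|\xi|^{-\gamma}(2+\lambda^j|\xi|)^C.$$
The function $\hat\Delta$ vanishes at $0$ and decays rapidly. So the integral on the right of (14) is at most
$$C\lambda^{\gamma j}\eta^{-L}\int\frac{\prod_{i\le j}(\eta+(1-\eta)y_i)}{1+\lambda^{2j}\xi^2}\,d\xi.\tag{16}$$

For the second factor, write $\eta+(1-\eta)y_i=\sum_{|k|\le2}p_k(\theta)e(k\lambda^i\xi)$. Then $|p_k(\theta)|\le p_k(0)$. The vector $p(0)$ is a probability law whose largest mass is the left side of (15), so $p(0)\in\mathcal P_\lambda$. Expand the product, and use
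$$\int\frac{e(t\xi)}{1+\lambda^{2j}\xi^2}\,d\xi=\pi\beta^je^{-2\pi\beta^j|t|}.$$
With the $B_i$ i.i.d. of law $p(0)$, the integral in (16) is at most
$$\pi\beta^j\,\mathbb E\exp\Big(-2\pi\beta^j\Big|\sum_{i\le j}B_i\lambda^i\Big|\Big)\le CN_j(\lambda).$$

Thus $\int|F|^2\le C\lambda^{\gamma j}N_j(\lambda)$, which decays exponentially and uniformly on $\mathcal E$. Each $F$ is supported in $[-R,R]$, and there are at most $(j+1)^{L+1}$ pairs $(s,Z)$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proof of Lemma IV.3

For $v\in\mathbb T^m$ of weight $s$, the maximum defining $w^*(v)$ is attained at $\max\{\delta_c,s/m\}$. Hence $\ln(\beta^mw^*(v))$ is $Cm$-Lipschitz in $\lambda\in\Lambda$. For $|x|\le2R$, each sum in the definition of $D_t(\lambda,x)$ has at most $3^t$ terms, each with Lipschitz constant $O((t+1)4^t)$ in $\lambda$. So $D_t(\cdot,x)$ is $C13^t$-Lipschitz.

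Write $j=m+t$ with $t=\lfloor\theta j\rfloor$, where $\theta>0$ is fixed so small that $13^te^{-\kappa m}\le e^{-t}$. By (5),
$$D_j(\lambda,x_u)\le\sum_{v\in\mathbb T^m}\beta^mw^*(v)\,D_t(\lambda,x_{uv}).$$
On $I\cap\mathcal E'$, the term indexed by $v$ vanishes outside the cells of $uv$ that meet $I$. By (4), these cells are contained in $I$.

Let $I'$ be one of them. Choose $\lambda'\in I'\cap\mathcal E'$, and put $S=\{x:D_t(\lambda',x)>e^{-\sigma_1t/2}\}$. By Lemma IV.1, $|S|\le Ce^{-\sigma_1t/2}$. Since $|I'|\le Ce^{-\kappa m}$, replacing $D_t(\lambda,\cdot)$ by $D_t(\lambda',\cdot)$ on $I'$ causes an error of at most $Ce^{-t}$. The third claim of Lemma IV.2, with $\epsilon$ small, now gives
$$\int_{I'}D_t(\lambda,x_{uv}(\lambda))\,d\lambda\le\big(Ce^{-t}+e^{-\sigma_1t/2}+C_\epsilon e^{\epsilon t}|S|^\kappa\big)|I'|\le Ce^{-\sigma_3t}|I'|.$$

The factor $\beta^mw^*(v)$ varies by a bounded ratio on $I'$, and $|I'|\le2|I'\cap\mathcal E|$. Summing over $I'$ and $v$, and then using (6),
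$$\int_{I\cap\mathcal E'}D_j(\lambda,x_u)\,d\lambda\le Ce^{-\sigma_3t}\int_{I\cap\mathcal E}\beta^m\sum_{v:\,|T_vx_u|\le2R}w^*(v)\,d\lambda\le C_\epsilon e^{-\sigma_3t+\epsilon m}|I|.$$
Take $\epsilon=\sigma_2=\sigma_3\theta/2$. ∎

## Appendix C: Proof of Theorem V.2

Put $g_j(\lambda,\delta,x)=\beta^j\sum_{v\in\mathbb T^j}w_\delta(v)\chi(T_vx)$. This function is jointly continuous and is an even probability density in $x$. We have $h(\delta)=\lim_jg_j(\lambda,\delta,1)$. For $\delta\ge\delta_c$, the telescoping identity of Sect. V gives
$$|g_{j+1}-g_j|(\lambda,\delta,x)\le(j+1)\sum_{a\in\mathbb T}D_j^{(a)}(\lambda,x),\tag{17}$$
where $D_j^{(a)}$ is the discrepancy for $\Delta_a$ with $L=0$.

Suppose the theorem fails. Then for some regular pair there is a set $\mathcal N\subseteq\mathcal E'$ of positive measure on which $h$ has a zero in $[\delta_c,1]$. Let $\delta(\lambda)$ be the least such zero. It is measurable, because $h$ is measurable in $\lambda$ and continuous in $\delta$.

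Let $u\in\{-1,1\}^k$ with $k\ge k_0$. Since $g_{k+j}(\lambda,\delta,1)\ge\beta^k(\delta/2)^kg_j(\lambda,\delta,x_u)$, we have $g_j(\lambda,\delta(\lambda),x_u)\to0$ on $\mathcal N$. Sum (17) over $j\ge l$, and apply Lemma IV.3. For every cell $I$ of $u$,
$$\int_{I\cap\mathcal N}g_l(\lambda,\delta(\lambda),x_u(\lambda))\,d\lambda\le Ce^{-\sigma_2l/2}|I|,\tag{18}$$
where $C$ does not depend on $u$, $I$, or $l$.

Choose a density point $\lambda_*\in\mathcal N$ at which $\delta(\cdot)$ is approximately continuous, and put $\tilde g_l(x)=g_l(\lambda_*,\delta(\lambda_*),x)$. If $|x|\le1$, one of $\beta x\pm1$ lies in $[-1,1]$. So for every $k$ there is $u_k\in\{-1,1\}^k$ with $|x_{u_k}(\lambda_*)|\le1$. Let $I_k$ be the cell of $u_k$ containing $\lambda_*$. These cells shrink to $\lambda_*$. For fixed $l$, the function $g_l$ is bounded and uniformly continuous, so (18) gives
$$\limsup_{k\to\infty}\frac1{|I_k|}\int_{I_k}\tilde g_l(x_{u_k}(\lambda))\,d\lambda\le Ce^{-\sigma_2l/2}.$$

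By Lemma IV.2, $x_{u_k}(I_k)$ contains $[1,2R]$ or $[-2R,-1]$, and $|x_{u_k}'|\le C/|I_k|$ on $I_k$. A change of variables yields
$$\int_1^{2R}\tilde g_l(x)\,dx\le Ce^{-\sigma_2l/2}.$$
As $l\to\infty$, the measure $\tilde g_l(x)\,dx$ converges weakly to the law of $\sum_iA_i\lambda_*^i$, with digit parameter $\delta(\lambda_*)>0$. This law gives positive mass to $(1,2R)$, because the right endpoint $\lambda_*/(1-\lambda_*)$ of its support lies in that interval. This is a contradiction. ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] M. Grangetto, E. Magli, and G. Olmo, "Distributed arithmetic coding for the Slepian–Wolf problem," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] Y. Fang, V. Stankovic, S. Cheng, and E.-H. Yang, "Hamming distance spectrum of DAC codes for equiprobable binary sources," *IEEE Trans. Commun.*, vol. 64, 2016.

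[4] Y. Fang, "Bridging Hamming distance spectrum with coset cardinality spectrum for overlapped arithmetic codes," arXiv:2309.04309.

[5] Y. Fang, "Overlapped arithmetic codes," arXiv:2502.20781.

[6] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. of Math.*, vol. 142, 1995.

[7] P. Shmerkin, "On the exceptional set for absolute continuity of Bernoulli convolutions," *Geom. Funct. Anal.*, vol. 24, 2014; arXiv:1303.3992.

[8] P. Shmerkin, "On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions," *Ann. of Math.*, vol. 189, 2019; arXiv:1609.07802.

[9] G. Cheng, X. Fang, X. Ma, and H. Zhang, "Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case," arXiv:2612.39357.

[10] T. Kempton, "Counting beta expansions and the absolute continuity of Bernoulli convolutions," arXiv:1203.5698.

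[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[12] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[14] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[15] D.-J. Feng, "On the topology of polynomials with bounded integer coefficients," *J. Eur. Math. Soc.*, vol. 18, 2016.
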